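# Classical access structures of stabilizer-based secret sharing by a single averaging argument

Claude

*Autonomous unpublished manuscript*

## Abstract

Matsumoto characterized the qualified and the forbidden sets of the scheme that shares a classical secret by a quantum stabilizer code. We give a shorter proof of that theorem, which works directly for stabilizer codes linear over any finite field $\mathbf{F}_q$. One norm computation shows that the cosines between the $q^k$ possible states of a share set have mean $q^{-\ell}$, where $k$ is the length of the secret and $\ell$ is the dimension appearing in the theorem. The cosines lie in $[0,1]$ and equal 1 on the diagonal, so the forbidden and the qualified sets are exactly the two extreme cases $\ell=0$ and $\ell=k$. The proof uses neither quantum measurements nor the duality between punctured and shortened codes. We also recover the amount of information held by an intermediate set, and shorten the proof of the finite-length Gilbert–Varshamov-type condition.

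## 1 Introduction

In secret sharing [15], a dealer encodes a secret into *shares*, one for each participant. A set of participants is *qualified* if its shares determine the secret, *forbidden* if they reveal nothing about it, and *intermediate* otherwise. This classification is the *access structure* of the scheme. Shares may be quantum systems [3,8], which is useful even for classical secrets: superdense coding shares two bits between two participants who hold one qubit each [8].

Matsumoto [10, Theorem 4] determined the access structure when a classical secret is encoded by a quantum stabilizer code. His proof treats four implications separately. Two are proved by measuring stabilizer operators, and two by the duality between punctured and shortened codes. The argument is given for prime fields, and other fields are reached by a further reduction [10, Section 5.1]. The extension to randomized encoding [11] follows the same plan.

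Another standard approach to such questions writes the code projector as a sum over the stabilizer group and takes its partial trace. See [4,7,8], and [5,6] for access structures with quantum secrets. To obtain Matsumoto's theorem in that way, one fixes phases so that the stabilizer operators form a group, identifies each reduced state with an eigenprojector labeled by a character, and then determines when the label is an injective or a constant function of the secret.

The proof below does not determine which pairs of secrets can be distinguished. It computes only the *average* overlap of their reduced states, and all four implications are read off from that number. Its ingredients are Parseval's identity, the vanishing of a nontrivial character sum, and $(D^{\perp_s})^{\perp_s}=D$.

These ingredients are known. The closest earlier idea is due to Rains [14], who expressed overlaps of reduced states by Parseval's identity. He also used a variance computation to decide when all states of a quantum code have the same reduced state [14, Theorem 10]. Related enumerators for codes carrying classical information appear in [12]. The norm in our Lemma 4 is the known purity of a reduced stabilizer state [4,9], which we derive directly. The ratio of norms that we use is a quadratic analogue of the Holevo information, which was applied to secret sharing in [13] and [10, Remarks 2 and 14]. Our contribution is the observation that this one ratio proves the whole theorem.

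Section 2 fixes notation, and Sect. 3 proves the theorem without relying on any result of the papers above. The next two sections are supplements: Sect. 4 deduces the description of intermediate sets from the theorem, and Sect. 5 treats the Gilbert–Varshamov-type condition. Section 6 concludes.

## 2 Notations

Let $q$ be a power of a prime $p$, and let $\chi(t)=\exp(2\pi i\,\mathrm{Tr}_{q/p}(t)/p)$, a nontrivial additive character of $\mathbf{F}_q$. If $\lambda$ is a nonzero linear functional on a finite $\mathbf{F}_q$-linear space, then $\chi\circ\lambda$ has mean zero, because $\lambda$ takes all values equally often.

On $\mathbf{F}_q^{2n}$ we use the symplectic inner product
$$\langle(\mathbf{a}|\mathbf{b}),(\mathbf{a}'|\mathbf{b}')\rangle_s=\mathbf{a}\cdot\mathbf{b}'-\mathbf{a}'\cdot\mathbf{b},$$
and $D^{\perp_s}$ is the orthogonal space of a subspace $D$. The state space of $n$ qudits has the orthonormal basis $|\mathbf{z}\rangle$, $\mathbf{z}\in\mathbf{F}_q^n$. The unitary matrix $W(\mathbf{a}|\mathbf{b})=X(\mathbf{a})Z(\mathbf{b})$ sends $|\mathbf{z}\rangle$ to $\chi(\mathbf{b}\cdot\mathbf{z})|\mathbf{z}+\mathbf{a}\rangle$. Hence $W(\mathbf{u})W(\mathbf{x})$ equals $W(\mathbf{u}+\mathbf{x})$ up to a phase, and
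$$W(\mathbf{u})^\dagger W(\mathbf{x})W(\mathbf{u})=\chi(\langle\mathbf{u},\mathbf{x}\rangle_s)\,W(\mathbf{x}).\tag{1}$$

The scheme of [10] is specified by:

- subspaces $C\subseteq C_{\max}=C_{\max}^{\perp_s}\subseteq C^{\perp_s}$ of $\mathbf{F}_q^{2n}$ with $\dim C=n-k$, so that $\dim C_{\max}/C=k$;
- a unit vector $|\varphi\rangle$ that is an eigenvector of $W(\mathbf{x})$ for every $\mathbf{x}\in C_{\max}$, with no condition on the eigenvalues;
- a linear isomorphism $f:\mathbf{F}_q^k\to C^{\perp_s}/C_{\max}$.

To share $\mathbf{m}\in\mathbf{F}_q^k$, the dealer takes any $\mathbf{u}\in f(\mathbf{m})$, prepares $W(\mathbf{u})|\varphi\rangle$, and gives the $i$th qudit to the $i$th participant. The choice of $\mathbf{u}$ affects only a global phase. For non-prime $q$, the scheme in [10, Section 5.1] is this one, with the same matrices written in $\mathbf{F}_p$-coordinates as in [1].

Fix $A\subseteq\{1,\ldots,n\}$, with complement $\overline{A}$. For a nonempty set $V\subseteq\mathbf{F}_q^{2n}$, put
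$$\rho(V)=\frac1{|V|}\sum_{\mathbf{u}\in V}\mathrm{Tr}_{\overline{A}}\bigl(W(\mathbf{u})|\varphi\rangle\langle\varphi|W(\mathbf{u})^\dagger\bigr).$$
When the secret is $\mathbf{m}$, the set $A$ holds the state $\rho_{\mathbf{m}}=\rho(f(\mathbf{m}))$.

**Definition 1** [10] The set $A$ is *$c$-qualified* if $\rho_{\mathbf{m}}\rho_{\mathbf{m}'}=0$ (that is, the two column spaces are orthogonal) for all $\mathbf{m}\ne\mathbf{m}'$. It is *$c$-forbidden* if all the $\rho_{\mathbf{m}}$ are equal.

Let $\mathbf{F}_q^A$ be the space of all $(\mathbf{a}|\mathbf{b})$ with $a_i=b_i=0$ for $i\notin A$. For $\mathbf{x}\in\mathbf{F}_q^A$, write $W(\mathbf{x})=W_A(\mathbf{x})\otimes I_{\overline{A}}$. We give matrices the inner product $\mathrm{Tr}(M^\dagger N)$ and its norm $\|\cdot\|$. The $q^{2|A|}$ matrices $W_A(\mathbf{x})$ have squared norm $q^{|A|}$. They are pairwise orthogonal: two with different $\mathbf{a}$ have their nonzero entries in different positions, and two with the same $\mathbf{a}$ give a vanishing character sum. So they form an orthogonal basis of the matrices on $A$, and for hermitian $M$ Parseval's identity reads
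$$\|M\|^2=q^{-|A|}\sum_{\mathbf{x}\in\mathbf{F}_q^A}\bigl|\mathrm{Tr}(MW_A(\mathbf{x}))\bigr|^2.\tag{2}$$

## 3 Characterization of classically qualified and classically forbidden sets

**Theorem 2** [10, Theorem 4 and Section 5.1] *Consider the scheme of Sect. 2, and let*
$$\ell=\dim\,(C_{\max}\cap\mathbf{F}_q^A)/(C\cap\mathbf{F}_q^A).$$
*Then $A$ is $c$-qualified if and only if $\ell=k$, and $A$ is $c$-forbidden if and only if $\ell=0$.*

Before the proof, we look at the quantity that it computes.

**Example 3** Let $q=n=k=2$ and $C=\{\mathbf{0}\}$, as in [10, Examples 3 and 6], and consider the 16 cosines between the four matrices $\rho_{\mathbf{m}}$.

- For superdense coding and $A=\{1\}$, we have $\ell=0$. Every $\rho_{\mathbf{m}}$ is $I/2$, and the mean cosine is $1$.
- For the encoding $\mathbf{m}\mapsto|m_1m_2\rangle$ and $A=\{1\}$, we have $\ell=1$. Here $\rho_{\mathbf{m}}=|m_1\rangle\langle m_1|$, and the mean cosine is $1/2$.
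- For either encoding and $A=\{1,2\}$, we have $\ell=2$. The four states are orthogonal, and the mean cosine is $1/4$.

**Lemma 4** *If $D$ is a subspace of $C_{\max}$ and $V=\mathbf{v}+D^{\perp_s}$, then*
$$\|\rho(V)\|^2=q^{-|A|}\,|D\cap\mathbf{F}_q^A|.$$

**Proof** For $\mathbf{x}\in\mathbf{F}_q^A$, Eq. (1) gives
$$\mathrm{Tr}\bigl(\rho(V)W_A(\mathbf{x})\bigr)=\langle\varphi|W(\mathbf{x})|\varphi\rangle\,\chi(\langle\mathbf{v},\mathbf{x}\rangle_s)\cdot\frac1{|D^{\perp_s}|}\sum_{\mathbf{u}\in D^{\perp_s}}\chi(\langle\mathbf{u},\mathbf{x}\rangle_s).$$
If $\mathbf{x}\notin D=(D^{\perp_s})^{\perp_s}$, the last average is 0. If $\mathbf{x}\in D$, that average is 1 and $|\varphi\rangle$ is an eigenvector of $W(\mathbf{x})$, so the whole expression has modulus 1. Now apply Eq. (2). □

**Proof** (Theorem 2) By Lemma 4 with $D=C_{\max}$, all the $\rho_{\mathbf{m}}$ have the same squared norm $r^2=q^{-|A|}|C_{\max}\cap\mathbf{F}_q^A|$. Their mean is $\rho(C^{\perp_s})$, since the cosets $f(\mathbf{m})$ partition $C^{\perp_s}$. By Lemma 4 with $D=C$, the cosines $c(\mathbf{m},\mathbf{m}')=\mathrm{Tr}(\rho_{\mathbf{m}}\rho_{\mathbf{m}'})/r^2$ therefore have mean
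$$\frac1{q^{2k}}\sum_{\mathbf{m},\mathbf{m}'}c(\mathbf{m},\mathbf{m}')=\frac{\|\rho(C^{\perp_s})\|^2}{r^2}=\frac{|C\cap\mathbf{F}_q^A|}{|C_{\max}\cap\mathbf{F}_q^A|}=q^{-\ell}.\tag{3}$$

Each cosine is at most 1, with equality exactly when $\rho_{\mathbf{m}}=\rho_{\mathbf{m}'}$, because the norms agree. So the mean (3) equals 1 if and only if $A$ is $c$-forbidden.

Each cosine is at least 0, with equality exactly when $\rho_{\mathbf{m}}\rho_{\mathbf{m}'}=0$, because $\mathrm{Tr}(\rho_{\mathbf{m}}\rho_{\mathbf{m}'})=\|\sqrt{\rho_{\mathbf{m}}}\sqrt{\rho_{\mathbf{m}'}}\|^2$. The terms with $\mathbf{m}=\mathbf{m}'$ contribute $q^{-k}$ to the mean. So the mean (3) equals $q^{-k}$ if and only if $A$ is $c$-qualified. □

**Remark 5** The randomized scheme of [11] starts from $C\subseteq C_R\subseteq C_{\max}$, now with $k=\dim C_R/C$, and from an isomorphism $f:\mathbf{F}_q^k\to C^{\perp_s}/C_R^{\perp_s}$. The dealer draws $\mathbf{u}\in f(\mathbf{m})$ uniformly, so $A$ again holds $\rho(f(\mathbf{m}))$. Writing $C_R$ for $C_{\max}$ in the definition of $\ell$ and in the last proof gives [11, Theorem 4].

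## 4 Amount of information held by an intermediate set

The proof above did not need the fact that any two of the states $\rho_{\mathbf{m}}$ are equal or orthogonal. That fact follows from the case $k=1$ of Theorem 2.

**Proposition 6** [10, Lemma 11 and Proposition 12] *Let $\mathbf{u}\in f(\mathbf{m})$ and $\mathbf{u}'\in f(\mathbf{m}')$. If $\mathbf{u}'-\mathbf{u}\in(C_{\max}\cap\mathbf{F}_q^A)^{\perp_s}$, then $\rho_{\mathbf{m}}=\rho_{\mathbf{m}'}$. Otherwise $\rho_{\mathbf{m}}\rho_{\mathbf{m}'}=0$. There are $q^\ell$ distinct states $\rho_{\mathbf{m}}$, and each arises from $q^{k-\ell}$ secrets.*

**Proof** For the first two claims we may assume $\mathbf{m}\neq\mathbf{m}'$, so that $\mathbf{d}=\mathbf{u}'-\mathbf{u}\notin C_{\max}$. Then $C'=\{\mathbf{x}\in C_{\max}:\langle\mathbf{d},\mathbf{x}\rangle_s=0\}$ has dimension $n-1$, and its orthogonal space is $C_{\max}+\mathbf{F}_q\mathbf{d}$. By Eq. (1), $W(\mathbf{u})|\varphi\rangle$ is an eigenvector of every $W(\mathbf{x})$ with $\mathbf{x}\in C_{\max}$. This vector, the spaces $C'\subset C_{\max}$ and the map $t\mapsto t\mathbf{d}+C_{\max}$ define a scheme with a one-symbol secret $t$. Its secrets 0 and 1 give $A$ the states $\rho_{\mathbf{m}}$ and $\rho_{\mathbf{m}'}$. By Theorem 2, $A$ is $c$-forbidden in this scheme if $C_{\max}\cap\mathbf{F}_q^A\subseteq C'$, and $c$-qualified otherwise. This proves the first two claims.

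Since $f$ is linear, there is consequently a subspace $K\subseteq\mathbf{F}_q^k$ such that $c(\mathbf{m},\mathbf{m}')$ is 1 for $\mathbf{m}'-\mathbf{m}\in K$ and 0 otherwise. Equation (3) gives $|K|=q^{k-\ell}$. □

Thus $A$ learns exactly the coset $\mathbf{m}+K$, which is $\ell\log_2q$ bits of a uniformly distributed secret.

Let $\mathrm{swt}(\mathbf{a}|\mathbf{b})$ be the number of indices $i$ with $(a_i,b_i)\neq(0,0)$. For subspaces $V_2\subsetneq V_1$, let $d_s(V_1,V_2)$ be the minimum of $\mathrm{swt}$ on $V_1\setminus V_2$.

**Corollary 7** [10, Theorem 8] *Let $k\ge1$. The set $A$ is $c$-forbidden whenever $|A|<d_s(C_{\max},C)$, and $c$-qualified whenever $|\overline{A}|<d_s(C^{\perp_s},C_{\max})$.*

**Proof** The first inequality forces $\ell=0$. If $A$ is not $c$-qualified, Proposition 6 gives a vector of $C^{\perp_s}\setminus C_{\max}$ in $(C_{\max}\cap\mathbf{F}_q^A)^{\perp_s}=C_{\max}+\mathbf{F}_q^{\overline{A}}$. After subtracting a vector of $C_{\max}$, it has weight at most $|\overline{A}|$, so the second inequality fails. □

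## 5 Gilbert–Varshamov-type condition

This section is independent of Theorem 2. The method is the random-code argument of [2,10]. We shorten it by moving one fixed pair of spaces at random, so that transitivity is needed only on vectors and not on pairs of spaces.

**Theorem 8** [10, Theorem 25] *Let $n,k,\delta_t,\delta_r$ be positive integers with $k\le n$, and put $B(\delta)=\sum_{i=1}^{\delta-1}\binom ni(q^2-1)^i$. Suppose that*
$$\frac{(q^{n+k}-q^n)B(\delta_r)+(q^n-q^{n-k})B(\delta_t)}{q^{2n}-1}<1.\tag{4}$$
*Then some $C\subset C_{\max}=C_{\max}^{\perp_s}\subset\mathbf{F}_q^{2n}$ with $\dim C=n-k$ satisfy $d_s(C^{\perp_s},C_{\max})\ge\delta_r$ and $d_s(C_{\max},C)\ge\delta_t$.*

**Proof** The group $G$ of linear maps preserving $\langle\cdot,\cdot\rangle_s$ is transitive on nonzero vectors, by the usual transvection argument. If $\langle\mathbf{x},\mathbf{y}\rangle_s\ne0$, the map
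$$\mathbf{z}\mapsto\mathbf{z}+\frac{\langle\mathbf{z},\mathbf{y}-\mathbf{x}\rangle_s}{\langle\mathbf{x},\mathbf{y}\rangle_s}(\mathbf{y}-\mathbf{x})$$
lies in $G$ and sends $\mathbf{x}$ to $\mathbf{y}$. Otherwise, pass through a vector orthogonal to neither $\mathbf{x}$ nor $\mathbf{y}$. One exists because two hyperplanes cannot cover the space.

Fix $L=\{(\mathbf{a}|\mathbf{0}):\mathbf{a}\in\mathbf{F}_q^n\}$ and a subspace $S\subset L$ of dimension $n-k$, and draw $g\in G$ uniformly. For $\mathbf{x}\neq\mathbf{0}$, the vector $g\mathbf{x}$ is uniform among the nonzero vectors. Call $\mathbf{x}\in S^{\perp_s}\setminus L$ bad if $\mathrm{swt}(g\mathbf{x})<\delta_r$, and call $\mathbf{x}\in L\setminus S$ bad if $\mathrm{swt}(g\mathbf{x})<\delta_t$. The left side of (4) is the expected number of bad vectors, so some $g$ has none. Take $C=gS$ and $C_{\max}=gL$. □

## 6 Conclusion

For a classical secret shared by an $\mathbf{F}_q$-linear stabilizer code, the two spaces in Matsumoto's criterion correspond to two norms. The size of $C_{\max}\cap\mathbf{F}_q^A$ gives the squared norm of the state of $A$ for a fixed secret, and the size of $C\cap\mathbf{F}_q^A$ gives that of its average over all secrets. Their ratio is a mean cosine, whose two extreme values characterize the forbidden and the qualified sets. The same computation covers non-prime fields and randomized encoding.
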